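# A PYTHAGOREAN THEOREM FOR FLOW MATCHING POSTERIOR ESTIMATION: SPLITTING POSTERIOR ERROR THROUGH ENDPOINT VARIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow matching posterior estimation (FMPE) learns a transport from noise to a posterior. When the result is inaccurate, one wants to know how much of the error more simulations would remove. A recent diagnostic tests whether the endpoints of independently trained flows fluctuate at rate $N^{-1/2}$. We show that the size of these fluctuations answers the question. Up to a factor $1+o(1)$, the expected squared Wasserstein error equals the endpoint variance plus the squared error of the averaged flow. We prove this for the exact minimizer of the FMPE loss over fields that are piecewise constant in the observation. We also prove it for the flow of any regular posterior estimator whose moments fluctuate less than its endpoints. In both cases, sharing a seed is an asymptotically optimal coupling of two fits, and no sampler of the same fitted posteriors is asymptotically more reproducible. For the loss minimizer we find the exact variance, which does not depend on the likelihood, and a central limit theorem. Finally, we determine the frontier between accuracy and variability over all pipelines. It shows that uniform $N^{-1/2}$ variability is incompatible with consistency.

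## 1 INTRODUCTION

Flow matching posterior estimation (Dax et al., 2023) fits a velocity field to $N$ simulated parameter–observation pairs and samples by integrating the field from Gaussian noise. Simulations are often the main cost. A user facing a poor fit must therefore decide whether to buy more of them or to change the pipeline.

Anonymous (2026) propose to base this decision on *endpoint variability*, the disagreement between independently trained flows started from the same noise. They prove an endpoint central limit theorem at rate $N^{-1/2}$ for a kernel ridge estimator with a fixed penalty, and they flag pipelines that depart from this rate. They treat variability and accuracy as separate quantities, and note that passing the test does not exclude bias. This leaves their motivating question open: *what fraction of the observed posterior error is due to the finite training set?*

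There is a geometric obstacle to an answer. Endpoint variability compares two fits through one particular coupling, whereas Wasserstein error uses the best coupling. Two maps can disagree greatly and still generate the same law. The flow matching map is not an optimal transport map (Lavenant & Santambrogio, 2022), and the best comparison we know between the two distances loses a constant and a logarithm (Chewi et al., 2026). Splitting an error into two parts requires the constant to be one.

We make three contributions.

1. **Error decomposition.** We prove
$$\text{expected squared }W_2\text{ error}=(1+o(1))\,\big(\text{systematic error}+\text{endpoint variance}\big),\tag{1}$$
uniformly over the distribution against which the error is measured (Theorems 1 and 3). For general Lipschitz networks we bound the discrepancy non-asymptotically, using only the fitted models (Theorem 2).
2. **Exact variance law.** For the unpenalized loss minimizer we compute the endpoint variance, including its constant, and prove a central limit theorem. This gives a forecast of the error at larger budgets from fits at one budget (Theorem 1).
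3. **Accuracy–variability frontier.** A pipeline with worst-case error $N^{-r}$ and worst-case endpoint standard deviation $N^{-\alpha}$ must satisfy $2\alpha+\kappa r\le1$. Here $\kappa>0$ is explicit and $0<r\le1/(2+\kappa)$. FMPE attains equality (Theorem 4).

Identity (1) has a simple mechanism. A flexible estimator fluctuates mostly at fine scales, and flow matching resolves fine scales at the very end of the path. There the velocity fluctuation is a gradient, and the flow has no time left to distort it. Small gradient displacements are optimal transports.

## 2 PRELIMINARIES

We first define the terms in (1), then introduce the loss minimizer, and close with related work.

### 2.1 ENDPOINT VARIANCE AND POSTERIOR ERROR

A simulator generates pairs $(\Theta,X)$ with $\Theta\in\mathbb R^d$ and posterior $p(\cdot\mid x)$. The base noise is $Z\sim\gamma=\mathcal N(0,I_d)$. A *pipeline* is any randomized procedure that turns $N$ independent simulations into a map $(z,x)\mapsto\hat R(z,x)\in\mathbb R^d$. One run of it is a *fit*.

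Fix $x$ and omit it from the notation. We write $\mathbb E$ for expectation over fits, and $\|\cdot\|$ for the $L^2$ norm over $Z$ with the fit held fixed. Define
$$\bar R=\mathbb E\hat R,\qquad \xi=\hat R-\bar R,\qquad V=\mathbb E\|\xi\|^2 .$$
Let $\hat p$ and $\bar p$ be the laws of $\hat R(Z)$ and $\bar R(Z)$. For a law $q$ with finite second moment, the *error* and the *systematic error* are
$$\mathcal E(q)=\mathbb E\,W_2^2(\hat p,q),\qquad \mathcal S(q)=W_2^2(\bar p,q).$$
Thus $\mathcal S$ is the error left after averaging the endpoints of infinitely many independent fits. When $0<V<\infty$, the *defect* of the pipeline is
$$\eta=\sup_q\Big(1-\frac{\mathcal E(q)}{\mathcal S(q)+V}\Big).\tag{2}$$
We write $\mathsf V,\mathsf E,\mathsf S$ for the averages of $V$, $\mathcal E(p(\cdot\mid x))$ and $\mathcal S(p(\cdot\mid x))$ over the law of $X$.

### 2.2 THE CELL ESTIMATOR

We use the path with terminal noise level $\sigma\in(0,1)$ of Lipman et al. (2023) and Dax et al. (2023). With $\sigma_t=1-(1-\sigma)t$ and fresh base noise, the training loss is
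$$\frac1N\sum_{i=1}^N\int_0^1\mathbb E_Z\big|\Theta_i-(1-\sigma)Z-f(t,\,t\Theta_i+\sigma_tZ,\,X_i)\big|^2\,dt.\tag{3}$$
Partition the observation space into $J$ cells. The *cell estimator* is the flow of the minimizer of (3) over all fields that are continuous in time and state and constant in $x$ on each cell. It has no penalty and no capacity limit in the state. An empty cell is assigned one arbitrary point of the parameter domain.

### 2.3 RELATED WORK

**Endpoint variability.** Kadkhodaie et al. (2024) observed that diffusion models trained on disjoint data agree at a common seed. Wang et al. (2026) compute the disagreement for linear denoisers. Mena et al. (2025) and Anonymous (2026) prove endpoint central limit theorems for smoothed and for ridge-penalized estimators. Danait et al. (2026) expand the bias and variance of empirical velocity fields away from the terminal time. These works do not identify endpoint variance as a term of the distributional error.

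**Maps versus distributions.** Chewi et al. (2025) bound the distance between flow maps by relative Fisher information. Chewi et al. (2026) bound it by $W_2$ up to a logarithm when one target is regular. For Brenier maps, the analogous bound involves a condition number (Manole et al., 2024; Balakrishnan, 2026). Le Gouic et al. (2023) prove variance inequalities around Wasserstein barycenters when the optimal maps are regular. Our Lemma 1 is in that spirit, but its maps are not assumed optimal.

**Rates and limit laws.** Kunkel & Trabs (2025) connect flow matching with terminal noise to kernel density estimation, and Gao & Jiao (2026) obtain nearly minimax $W_2$ rates. Linearizing optimal matching by a Poisson equation is due to Caracciolo et al. (2014) and Ambrosio et al. (2019). In the plane, the matching constant depends only on the area of the support (Ambrosio et al., 2022). Manole et al. (2026) prove central limit theorems for smoothed Brenier maps. Theorem 1 shows that flow matching realizes the linearized optimal displacement without solving a transport problem.

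**Lower bounds on variance.** Unavoidable bias–variance trade-offs were established by Low (1995) and Derumigny & Schmidt-Hieber (2023). Our lower bound combines bump perturbations, as in Niles-Weed & Berthet (2022), with a chain of neighboring models, as in replicability lower bounds (Impagliazzo et al., 2022).

## 3 ERROR-SPLITTING DIAGNOSTIC

The following proposition explains why the defect is the quantity to control.

**Proposition 1.** *For every pipeline with $0<V<\infty$, we have $0\le\eta\le1$ and:*

*(a) $(1-\eta)(\mathcal S(q)+V)\le\mathcal E(q)\le\mathcal S(q)+V$ for every $q$.*

*(b) Any sampler that generates the same fitted posterior $\hat p$ on every fit has endpoint variance at least $(1-\eta)V$.*

*(c) Two independent fits satisfy*
$$(1-\eta)^2\,\mathbb E\|\hat R_1-\hat R_2\|^2\le\mathbb E\,W_2^2(\hat p_1,\hat p_2)\le\mathbb E\|\hat R_1-\hat R_2\|^2.$$

**Splitting the error.** Train several models on independent datasets of one size. The sample variance of their endpoints, summed over coordinates and averaged over seeds, is unbiased for $V$. If reference posterior samples are available, compare it with $\mathcal E$. Part (a) gives
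$$\mathcal E-V\le\mathcal S\le\frac{\mathcal E}{1-\eta}-V .$$
Error in excess of $V$ is therefore always systematic. When $\eta$ is small, $V/\mathcal E$ is the sample-size-driven fraction of the error. Without reference samples, $(1-\eta)V$ is still a lower bound on the error, whatever the true posterior is.

**Pseudo-datasets.** Anonymous (2026) retrain FMPE on samples from a fitted model to save simulator calls. With unlimited pseudo-data and exact minimization, retraining preserves $\hat p$ and replaces its sampler by the exact flow matching map of $\hat p$. Under the conditions of Theorem 3, this drives the defect to zero. The original estimator need not be a flow.

## 4 THEORY

Section 4.1 gives a criterion for a small defect. Sections 4.2 and 4.3 verify it for the loss minimizer and for general fields, and Section 4.4 treats the scaling exponent. Formal assumptions are in Appendix B and complete proofs in Appendices C–F.

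### 4.1 ORTHOGONALITY TO REARRANGEMENTS

The defect is small if the endpoint fluctuation is nearly orthogonal to every displacement that preserves a law.

**Lemma 1.** *Suppose that each fit determines numbers $e,\varepsilon\ge0$ with the following property. Whenever $\Theta,\Theta'$ have the same law, are jointly distributed with $Z$, and satisfy $\|\Theta-\hat R\|,\|\Theta'-\hat R\|\le U$,*
$$\langle\xi,\Theta'-\Theta\rangle\le eU+\varepsilon U^2.\tag{4}$$
*Then for every $q$ there is a function $U$ of the fit such that $\mathbb EU^2=\mathcal S(q)+V$, $U\le\mathcal S(q)^{1/2}+\|\xi\|$, and*
$$\mathcal E(q)\ge\mathcal S(q)+V-2\,\mathbb E[eU+\varepsilon U^2].$$

### 4.2 THE LOSS MINIMIZER

Assumption B.1 asks that the posteriors be Hölder and bounded above and below on a convex body $\Omega$. It also asks that $\sigma\to0$ polynomially more slowly than the spacing of the parameters in a cell. No regularity in $x$ is required. Put
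$$\omega(\sigma)=\int_{\sigma^2}^1(4\pi u)^{-d/2}\,du\ \sim\ \begin{cases}\dfrac{\log(1/\sigma)}{2\pi},&d=2,\\[2mm] \dfrac{2\,\sigma^{2-d}}{(d-2)(4\pi)^{d/2}},&d\ge3.\end{cases}$$

**Theorem 1.** *Let Assumption B.1 hold with $d\ge2$. As $N\to\infty$, the cell estimator satisfies the following, uniformly over simulators.*

*(a) $\sup_x\eta\to0$. In particular, $\mathsf E=(1+o(1))(\mathsf S+\mathsf V)$.*

*(b) $\displaystyle \mathsf V=(1+o(1))\,\frac{J\,\mathrm{vol}(\Omega)\,\omega(\sigma)}{N}$.*

*(c) Let $x$ lie in a cell $\mathcal C$, let $n_{\mathcal C}=N\,\mathbb P(X\in\mathcal C)$, and let $p_{\mathcal C}$ be the density of $\Theta$ given $X\in\mathcal C$. For $Z\sim\gamma$ independent of the data,*
$$\sqrt{\frac{d\,n_{\mathcal C}\,p_{\mathcal C}(\hat R(Z))}{\omega(\sigma)}}\;\xi(Z)\Rightarrow\mathcal N(0,I_d).$$

*(d) With the same cells and the same $\sigma$, training on $N'\ge N$ simulations gives error*
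$$\mathsf E_{N'}=\mathsf E_N-(1-N/N')\,\mathsf V_N+o(\mathsf E_N).$$

For $d=1$, flow maps and their averages are increasing, so $\eta=0$ exactly. In higher dimensions, the proof shows that $\xi$ is, to leading order, the gradient of a random potential with small Hessian, evaluated at the endpoint. This holds although the population field is singular at $\partial\Omega$ and the fitted field has no uniform Lipschitz bound.

### 4.3 GENERAL VELOCITY FIELDS

The next bound does not depend on the dimension, the simulator or the training method. Assumption B.2 concerns only a terminal window $[s,1]$. On that window we write the fitted field as $\hat v_t=\nabla\hat a_t+\hat r_t$, where $\hat v_t$ and $\nabla\hat a_t$ are $\ell(t)$-Lipschitz. For two independent fits with trajectories $\phi^{(1)},\phi^{(2)}$ from a common seed, set
$$\Delta_t^2=\mathbb E\|\phi_t^{(1)}-\phi_t^{(2)}\|^2,\qquad \Gamma_t^2=\mathbb E\|(\hat r_t^{(1)}-\hat r_t^{(2)})(\phi_t^{(1)})\|^2,\qquad L=\int_s^1\ell(t)\,dt .$$

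**Theorem 2.** *Under Assumption B.2,*
$$\eta\le4Le^{2L}+\frac{6e^{L}}{\Delta_1}\Big(\Delta_s+\int_s^1\big(2\ell(t)\Delta_t+\Gamma_t\big)\,dt\Big).$$

The decomposition thus holds whenever the fits separate late and through gradient fields. For the exact flow of a fitted posterior, this follows from a condition on its moments. Assumption B.3 asks that $d\hat p/d\gamma$ be Lipschitz and bounded above and below.

**Theorem 3.** *Let a sequence of pipelines satisfy Assumption B.3. Suppose that $\operatorname{Var}\big(\int\varphi\,d\hat p\big)=o(V)$ for every polynomial $\varphi$. Then $\eta\to0$.*

For example, the hypothesis holds if posterior moments fluctuate at rate $N^{-1/2}$ and endpoints fluctuate more slowly. A pipeline of this kind violates the null hypothesis of the scaling test, yet its endpoint variance measures its sampling error with asymptotic constant one.

The conclusion $\eta\to0$ passes to any approximate sampler $\tilde R$ with $\mathbb E\|\tilde R-\hat R\|^2=o(V)$. Indeed, the square roots of $\mathcal E(q)$, $\mathcal S(q)$ and $V$ each change by $o(V^{1/2})$.

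### 4.4 THE ACCURACY–VARIABILITY FRONTIER

Let $\mathcal P$ be the class in Assumption B.4. Its observations have dimension $m\ge1$, and its posteriors are $\beta$-Hölder in the parameter and $W_2$-Lipschitz in the observation. Put
$$\kappa=m+\frac{(d-2)_+}{1+\beta}.$$

**Theorem 4.** *There are $c,\epsilon_0>0$, depending only on $\mathcal P$, such that the following hold.*

*(a) Every pipeline with $\sup_{\mathcal P}\mathbb E\int W_1(\hat p(\cdot\mid x),p(\cdot\mid x))\,dx\le\epsilon\le\epsilon_0$ satisfies*
$$\sup_{\mathcal P}\mathsf V\ge c\min\{\epsilon^2,\ \epsilon^{-\kappa}/N\}.$$

*(b) Let $N^{-1/(2+\kappa)}\le\epsilon\le\epsilon_0$. A cell estimator, with endpoints reflected into the parameter cube, satisfies $\sup_{\mathcal P}\mathsf E\lesssim\epsilon^2$ and $\sup_{\mathcal P}\mathsf V\lesssim\epsilon^{-\kappa}/N$. For $d=2$ these bounds hold up to logarithms of $1/\epsilon$.*

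*(c) Suppose that $\int W_1(\hat p(\cdot\mid x),p(\cdot\mid x))\,dx\to0$ in probability at every $C^\infty$ simulator in $\mathcal P$. Then $N\sup\mathsf V\to\infty$, with the supremum over any $C^\infty$ neighborhood of the uniform density in $\mathcal P$.*

Taking $\epsilon=N^{-r}$ gives the sharp frontier $2\alpha+\kappa r=1$. The value $\alpha=1/2$ lies at the end of the frontier where worst-case accuracy stops improving. This agrees with the fixed-penalty theorem of Anonymous (2026), whose bias does not vanish. It does not contradict their experiments, which concern individual simulators over a bounded range of $N$.

## 5 EXAMPLES

Two calculations in $d=2$ show that both the choice of sampler and the moment condition matter. In each, a fit consists of one fair random sign.

### 5.1 AUTOREGRESSIVE SAMPLERS

For $k\ge2$, let $p_\pm=(1\pm k^{-1}\sin k\theta_1\sin\theta_2)\gamma$. Testing against $k^{-1}\sin k\theta_1\sin\theta_2$ gives $W_1(p_+,p_-)\gtrsim k^{-2}$. Integration by parts in $\theta_1$ gives $p_+-p_-=\partial_1F$ with $|F|\le4k^{-2}\gamma$, so (5) below yields $W_2(p_+,p_-)\lesssim k^{-2}$.

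Every sampler therefore has $V\gtrsim k^{-4}$, while each polynomial moment fluctuates by less than any power of $1/k$. By Theorem 3, flow matching has $\eta\to0$ and $V\asymp k^{-4}$.

The increasing triangular (Knothe–Rosenblatt) sampler keeps the first coordinate $z_1$. Its second coordinate has conditional mean $\pm k^{-1}e^{-1/2}\sin kz_1$. Hence it has $V\gtrsim k^{-2}$ and $\eta\to1$. Almost all of its endpoint variability is unrelated to posterior error.

### 5.2 PARAMETRIC FLUCTUATIONS

The flow matching map of $\mathcal N(0,\Sigma)$ is $z\mapsto\Sigma^{1/2}z$. Let $\Sigma$ have diagonal $(s_1^2,s_2^2)$ and off-diagonal entry $\pm u$. As $u\to0$, the same-seed cost between the two fits is asymptotic to $8u^2/(s_1+s_2)^2$. The optimal cost is asymptotic to $4u^2/(s_1^2+s_2^2)$. By Proposition 1(c), the defect stays bounded away from zero if $s_1\ne s_2$.

## 6 CONCLUSION

For flexible flow matching estimators, endpoint variance is the sample-size-driven part of the squared Wasserstein error, with asymptotic constant one. Its level at one training-set size separates that part from the systematic part. Its exponent is tied to accuracy, and no consistent pipeline has $N^{-1/2}$ variability uniformly.

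The results have limitations. Theorems 1 and 3 are asymptotic in fixed dimension and need densities bounded below, so they exclude well-separated modes. For finite networks, Theorem 2 bounds the defect, but we do not prove that training makes the bound small. The identity concerns $W_2$ and variance averaged over seeds, and we report no experiments.

## A SETUP AND NOTATION

The symbol $|\cdot|$ denotes the Euclidean or operator norm. With the fit fixed, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ over $Z$ and any variables coupled to it. For finite $q$, $\|\cdot\|_q$ is the $L^q$ norm over both the fit and $Z$. The supremum norm on $\mathbb R^d$ is $\|\cdot\|_\infty$. Constants implicit in $\lesssim$ depend only on the fixed parameters of the relevant assumption.

We use the Benamou–Brenier bound: if $\partial_up_u+\operatorname{div}F_u=0$ on $\mathbb R^d$ in the sense of distributions, then
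$$W_2(p_{u_0},p_{u_1})\le\int_{u_0}^{u_1}\Big(\int|F_u|^2/p_u\Big)^{1/2}du.\tag{5}$$

## B ASSUMPTIONS

Fix $\Lambda\ge2$ and $\beta\in(0,1]$. For a convex body $\Omega\subset\mathbb R^d$, let $\mathcal D(\Omega)$ be the set of probability densities on $\Omega$ with
$$\Lambda^{-1}\le p\le\Lambda,\qquad |p(\theta)-p(\theta')|\le\Lambda|\theta-\theta'|^\beta.$$

**Assumption B.1** (Cell estimator). The body $\Omega$ and a number $\zeta>0$ are fixed, and $p(\cdot\mid x)\in\mathcal D(\Omega)$ for all $x$. The cells and $\sigma$ are deterministic and may depend on $N$. We have $\sigma\to0$ and $N\,\mathbb P(X\in\mathcal C)\ge\sigma^{-d-\zeta}$ for every cell $\mathcal C$.

**Assumption B.2** (Terminal window). For some $s\in[0,1)$, each fit has $\hat R=\phi_1$, where $\dot\phi_t=\hat v_t(\phi_t)$ on $[s,1]$ and $\phi_s$ is any square-integrable function of $Z$. We have $\hat v_t=\nabla\hat a_t+\hat r_t$ and $\int_s^1|\hat v_t(0)|\,dt<\infty$. Both $\hat v_t$ and $\nabla\hat a_t$ are $\ell(t)$-Lipschitz, for a deterministic integrable $\ell$. Also $0<V<\infty$.

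**Assumption B.3** (Regular fitted posteriors). The dimension is fixed and $V>0$. Each fit has $\hat p=\hat f\gamma$, where $\Lambda^{-1}\le\hat f\le\Lambda$ and $\hat f$ is $\Lambda$-Lipschitz. The map $\hat R$ is the time-one flow of the conditional mean of $\Theta-Z$ given $t\Theta+(1-t)Z$, where $\Theta\sim\hat p$ is independent of $Z$.

**Assumption B.4** (The class $\mathcal P$). The class consists of the laws on $[0,1]^d\times[0,1]^m$ under which $\Theta$ and $X$ are each uniform, $p(\cdot\mid x)\in\mathcal D([0,1]^d)$, and $W_2(p(\cdot\mid x),p(\cdot\mid x'))\le\Lambda|x-x'|$.

## C PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* Couple $\Theta\sim q$ with $Z$ so that $\|\bar R-\Theta\|^2=\mathcal S(q)$. This coupling does not depend on the fit. Put $U=\|\hat R-\Theta\|$. Since $\mathbb E\xi=0$,
$$W_2(\hat p,q)\le U\le\mathcal S(q)^{1/2}+\|\xi\|,\qquad \mathbb EU^2=\mathcal S(q)+V.\tag{6}$$
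Given the fit, the gluing lemma provides $\Theta'\sim q$ on the same space with $\|\hat R-\Theta'\|=W_2(\hat p,q)\le U$. Expanding the square,
$$W_2^2(\hat p,q)=\|\bar R-\Theta'\|^2+\|\xi\|^2+2\langle\xi,\bar R-\Theta\rangle-2\langle\xi,\Theta'-\Theta\rangle .$$
The first term is at least $\mathcal S(q)$, and the third has mean zero over fits. Apply (4) to the last term and take expectations. □

*Proof of Proposition 1.* The derivation of (6) did not use (4), so $\mathcal E(q)\le\mathcal S(q)+V$ always. With (2), this gives (a) and $0\le\eta\le1$.

For (b), let the other sampler have variance $V'$, and let $q$ be the law generated by its mean map. The two samplers have the same $\mathcal E(q)$. Applying (a) to each gives $(1-\eta)V\le\mathcal E(q)\le V'$.

For (c), condition on the second fit and apply (a) with $q=\hat p_2$, then with $q=\bar p$:
$$\mathbb EW_2^2(\hat p_1,\hat p_2)\ge(1-\eta)\big(V+\mathcal E(\bar p)\big)\ge2(1-\eta)^2V .$$
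Finally, $2V=\mathbb E\|\hat R_1-\hat R_2\|^2$, and a common seed defines a coupling. □

## D PROOF OF THEOREM 1

### D.1 OVERVIEW

Fix a cell and write $p=p_{\mathcal C}$, which lies in $\mathcal D(\Omega)$ by convexity. Given the cell count $n$, the parameters in the cell are independent draws from $p$. Let $P_n$ be their empirical law.

The event $|n/n_{\mathcal C}-1|>n_{\mathcal C}^{-1/4}$ has probability at most $2\exp(-n_{\mathcal C}^{1/2}/3)$. Given any data, the endpoint has uniformly bounded moments. This event therefore contributes $o(n_{\mathcal C}^{-1/2})$ to every endpoint norm below, and we set the potential $\psi$ of (10) to zero on it. From now on we treat $n=(1+o(1))n_{\mathcal C}$ as deterministic.

Let $g_s$ be the density of $\mathcal N(0,sI_d)$, and put
$$\mu_s=g_s*p,\qquad \nu_s=g_s*P_n,\qquad \rho_s=\nu_s-\mu_s,\qquad \delta_s=(ns^{d/2})^{-1/2},\qquad \bar s=\min(s,1).$$
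Assumption B.1 gives $\delta_s\lesssim s^{\zeta/4}$ for $\sigma^2\le s\le1$. The letter $a$ denotes a small positive constant that may decrease from line to line.

Let $\pi_{s,y}$ be the law of $\Theta\sim p$ given $\Theta+\sqrt sZ=y$, with mean $M_s(y)$. Define $\hat M_s$ in the same way from $P_n$. Gaussian differentiation gives
$$\nabla\log\mu_s(y)=\frac{M_s(y)-y}{s},\qquad \nabla^2\log\mu_s(y)=\frac{\operatorname{Cov}\pi_{s,y}}{s^2}-\frac Is.\tag{7}$$

The minimizer of (3) is a conditional mean. With $s=(\sigma_t/t)^2$, it equals
$$\hat v_t(\phi)=\frac{\hat M_s(\phi/t)-(1-\sigma)\phi}{\sigma_t}.\tag{8}$$
The population field has $M_s$ in place of $\hat M_s$. For fixed $\sigma$, both fields are Lipschitz, and their flows reproduce the marginals of their interpolations.

Let $\hat y_s$ and $y_s$ be the two trajectories from $Z$, divided by $t$. The chain rule gives
$$\partial_s\hat y_s=-\tfrac12\nabla\log\nu_s(\hat y_s),\qquad \partial_sy_s=-\tfrac12\nabla\log\mu_s(y_s).$$
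Given the data, $\hat y_s\sim\nu_s$. Unconditionally, both $\hat y_s$ and $y_s$ have law $\mu_s$. The fitted endpoint is $\hat R=\hat y_{\sigma^2}$, and $Y:=y_{\sigma^2}$ does not depend on the data.

Set $D_s=\hat y_s-y_s$ and $G_s=\nabla\log(\nu_s/\mu_s)=(\hat M_s-M_s)/s$. Then
$$-2\,\partial_sD_s=G_s(\hat y_s)+\nabla\log\mu_s(\hat y_s)-\nabla\log\mu_s(y_s).\tag{9}$$
We first bound $D_s$ and then show that $D_{\sigma^2}$ is nearly a gradient.

### D.2 REGULARITY ALONG THE PATH

The three lemmas of this subsection hold for all $d\ge1$. Let $\Omega_s=\{y:\operatorname{dist}(y,\Omega^c)\ge s^{1/4}\}$, which is convex. One-sided bounds like part (b) below are known (Stéphanovitch, 2026), and Gao & Jiao (2026) use the same comparison with a truncated Gaussian.

**Lemma D.1** (Population field).

*(a) For all $s>0$ and $y$, the second and fourth central moments of $\pi_{s,y}$ are $O(\bar s)$ and $O(\bar s^2)$.*

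*(b) For $s\le1$, $-s^{-1}I\preceq\nabla^2\log\mu_s\preceq Cs^{\beta/2-1}I$ on $\mathbb R^d$.*

*(c) For $s\le1$, on $\Omega_s$ we have $\mu_s\ge c_1>0$ and $|\mu_s-p|+\sqrt s\,|\nabla\log\mu_s|+s\,|\nabla^2\log\mu_s|\lesssim s^{\beta/2}$.*

*(d) For $s\le1$, $\mu_s(\Omega_s^c)\lesssim s^{1/4}$ and $\|\nabla\log\mu_s\|_{L^4(\mu_s)}\lesssim s^{a-1/2}$.*

*Proof.* Let $\pi^0$ be $\mathcal N(y,sI)$ conditioned on $\Omega$, with mean $m^0$. It is $s^{-1}$-strongly log-concave. Hence $\operatorname{Cov}\pi^0\preceq sI$ by the Brascamp–Lieb inequality, and its $q$th central moment is $O_q(s^{q/2})$.

The ratio $d\pi_{s,y}/d\pi^0=p/\int p\,d\pi^0$ is at most $\Lambda^2$. Since $\Omega$ is bounded, (a) follows. The same ratio equals $1+O(|\theta-m^0|^\beta+s^{\beta/2})$. For $s\le1$, therefore,
$$M_s(y)=m^0+O(s^{(1+\beta)/2}),\qquad \operatorname{Cov}\pi_{s,y}=\operatorname{Cov}\pi^0+O(s^{1+\beta/2}).$$
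With (7), this proves (b).

If $y\in\Omega_s$, the conditioning removes only points at least $s^{-1/4}$ standard deviations from $y$, and the retained mass is bounded below. The removed mass, $m^0-y$ and $\operatorname{Cov}\pi^0-sI$ are then all $O(s^2)$. This proves (c).

The points of $\Omega$ within $2s^{1/4}$ of its boundary have volume $O(s^{1/4})$. A Gaussian tail bound then gives the first claim in (d). The score is a conditional mean of $-Z/\sqrt s$, so its $L^8(\mu_s)$ norm is $O(s^{-1/2})$. The second claim follows from (c) on $\Omega_s$ and Hölder's inequality on $\Omega_s^c$. □

**Lemma D.2** (Sampling error). *Let $H_s=\max_{0\le j\le2}s^{j/2}\|\nabla^j\rho_s\|_\infty$.*

*(a) For $s\ge\sigma^2$, $\|(\hat M_s-M_s)(\hat y_s)\|_4\lesssim\sqrt{\bar s}\,\delta_{\bar s}$.*

*(b) For $\sigma^2\le s\le1$ and any $\tau>0$, $\|H_s\|_4\le C_\tau s^{-\tau}\delta_s$.*

*Proof.* (a) Fix $y$. Let $y_0$ be its projection on $\Omega$, and put $u=|y-y_0|/\sqrt s$ and $r=\sqrt{\bar s}/(1+u)$. By convexity, the ball of radius $r$ about $y_0$ meets $\Omega$ in volume at least $cr^d$. On this ball, $g_s(y-\cdot)\ge e^{-3/2}g_s(y-y_0)$. Consequently the weights $w_i=g_s(y-\Theta_i)/\mu_s(y)$ have mean one and satisfy
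$$0\le w_i\le K:=C(1+u)^d\,\bar s^{-d/2}.$$

Put $\bar w=n^{-1}\sum_iw_i=\nu_s(y)/\mu_s(y)$ and
$$A=n^{-1}\sum_iw_i(\Theta_i-M_s)=\bar w\,(\hat M_s-M_s).$$
The summands of $A$ are centred, so Lemma D.1(a) gives $\mathbb E|A|^4\lesssim\bar s^2\big((K/n)^2+(K/n)^3\big)$.

On $\{\bar w\ge1/4\}$ we have $\bar w|\hat M_s-M_s|^4\le64|A|^4$. On the complement, Jensen's inequality gives
$$\bar w|\hat M_s-M_s|^4\le\frac1n\sum_iw_i|\Theta_i-M_s|^4\,\mathbf 1\Big\{\sum_{j\ne i}w_j<n/4\Big\}.$$
By independence and the Chernoff bound, the right side has mean $O(\bar s^2e^{-cn/K})$, which is $O(\bar s^2(K/n)^2)$.

Now integrate over $y\sim\mu_s$, noting that $\bar w\mu_s=\nu_s$. Under this law $u$ is stochastically dominated by $|Z|$, and $K/n=C(1+u)^d\delta_{\bar s}^2$ with $\delta_{\bar s}\lesssim1$. The result is $O(\bar s^2\delta_{\bar s}^4)$.

(b) For $j\le3$ we have $s^{j/2}|\nabla^jg_s|\lesssim g_{2s}\lesssim s^{-d/2}$. For $q\ge4$, Rosenthal's inequality gives
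$$\mathbb E|s^{j/2}\nabla^j\rho_s(y)|^q\lesssim_q\delta_s^q\mu_{2s}(y)^{q/2}+\delta_s^{2q-2}\mu_{2s}(y)\lesssim_q\delta_s^q\mu_{2s}(y).$$
For $q>d$, the rescaled Morrey inequality reads $\|f\|_\infty^q\lesssim_q s^{-d/2}\int(|f|^q+|\sqrt s\,\nabla f|^q)$. Hence $\mathbb EH_s^q\lesssim_q s^{-d/2}\delta_s^q$. Take $q$ large. □

**Lemma D.3** (Trajectory error). *For $\sigma^2\le s\le1$,*
$$\|D_s\|_4\lesssim n^{-1/2}+\int_s^1\delta_r\,r^{-1/2}\,dr .$$
*If $d\ge2$, the right side is $O(\sqrt s\,\delta_s\log(e/s))$.*

*Proof.* The range $s\ge1$ corresponds to $t\le1/(2-\sigma)$, where $\sigma_t\ge1/2$. There the population field has bounded Jacobian $t\operatorname{Cov}\pi_{s,\phi/t}/\sigma_t^3-(1-\sigma)I/\sigma_t$. Gronwall's inequality, (8) and Lemma D.2(a) give $\|D_1\|_4\lesssim n^{-1/2}$.

For $s\le1$, (9) and Lemma D.1(b) give
$$-\partial_s|D_s|\le\tfrac12|G_s(\hat y_s)|+Cs^{\beta/2-1}|D_s|.$$
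The coefficient is integrable, and $\|G_s(\hat y_s)\|_4\lesssim\delta_s/\sqrt s$. Gronwall's inequality proves the first claim. The second holds because $\sqrt r\,\delta_r$ is nonincreasing when $d\ge2$. □

### D.3 THE FLUCTUATION IS A GRADIENT

From here on $d\ge2$ and $\omega=\omega(\sigma)$. Let $\tilde p$ be $p$ composed with the projection on $\Omega$, and put $\tilde p_s=g_s*\tilde p$. Then $\Lambda^{-1}\le\tilde p_s\le\Lambda$, and on all of $\mathbb R^d$,
$$|\tilde p_s-\tilde p|+\sqrt s\,|\nabla\tilde p_s|+s\,|\nabla^2\tilde p_s|\lesssim s^{\beta/2}.$$
Define
$$h_s=\frac{\rho_s}{\tilde p_s},\qquad \psi=\frac12\int_{\sigma^2}^1h_s\,ds.\tag{10}$$
For $s\le1$, the product rule gives
$$\|\nabla h_s\|_\infty\lesssim\frac{H_s}{\sqrt s},\qquad \|\nabla^2h_s\|_\infty\lesssim\frac{H_s}{s},\qquad \Big\|\nabla h_s-\frac{\nabla\rho_s}{\tilde p}\Big\|_\infty\lesssim s^{\beta/2}\frac{H_s}{\sqrt s}.\tag{11}$$
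For every $a>0$, direct integration gives
$$n^{-1/2}+\int_{\sigma^2}^1s^{a-1/2}\delta_s\,ds=o\big(\sqrt{\omega/n}\big).\tag{12}$$

**Lemma D.4** (Linearization). $\|\hat R-Y-\nabla\psi(Y)\|_2=o(\sqrt{\omega/n})$.

*Proof.* By (9), the difference equals $D_1+\frac12\int_{\sigma^2}^1(T_1+T_2+T_3)\,ds$, where
$$T_1=\nabla\log\mu_s(\hat y_s)-\nabla\log\mu_s(y_s),\qquad T_2=(G_s-\nabla h_s)(\hat y_s),\qquad T_3=\nabla h_s(\hat y_s)-\nabla h_s(Y).$$
By (12), it suffices to show $\|T_i\|_2\lesssim s^{a-1/2}\delta_s$. In each step, the exponent $\tau$ of Lemma D.2(b) is chosen small relative to the power of $s$ gained.

*Step 1: the flow barely distorts the displacement.* If both trajectories lie in the convex set $\Omega_s$, then $|T_1|\lesssim s^{\beta/2-1}|D_s|$. The complementary event has probability $O(s^{1/4})$, and on it $|T_1|\lesssim|D_s|/s$. Hence
$$\|T_1\|_2\lesssim(s^{\beta/2}+s^{1/16})\,\|D_s\|_4/s,$$
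and Lemma D.3 gives the claim.

*Step 2: the score error is nearly linear in the data.* We have
$$G_s=\frac{\nabla\rho_s-\rho_s\nabla\log\mu_s}{\mu_s+\rho_s}.$$
On the event $\{\hat y_s\in\Omega_s,\ H_s\le c_1/2\}$, Lemma D.1(c) and (11) give $|T_2|\lesssim(s^{\beta/2}+H_s)H_s/\sqrt s$. This has the required $L^2$ norm because $\delta_s\lesssim s^{\zeta/4}$.

The complementary event has probability $O(s^{1/4}+\mathbb EH_s)=O(s^a)$. Also $\|T_2\|_4\lesssim s^{-\tau-1/2}\delta_s$ by Lemma D.2 and (11). Hölder's inequality completes this step.

*Step 3: the trajectory barely moves on the scale $\sqrt s$.* Lemmas D.1(d) and D.3 give
$$\|\hat y_s-Y\|_4\le\|D_s\|_4+\frac12\int_{\sigma^2}^s\|\nabla\log\mu_r\|_{L^4(\mu_r)}\,dr\lesssim s^{1/2+a}.$$
By (11), $\|T_3\|_2\lesssim s^{-1}\|H_s\|_4\,s^{1/2+a}$, as required. □

### D.4 MAIN RESULTS

Since $\mathbb E\rho_s=0$ and $Y$ does not depend on the data, $\mathbb E\nabla\psi(Y)=0$ for each seed. Lemma D.4 therefore yields
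$$\|\bar R-Y\|+\|\xi-\nabla\psi(Y)\|_2=o\big(\sqrt{\omega/n}\big).\tag{13}$$

*Proof of Theorem 1(b) and (c).* Let $k=\frac12\int_{\sigma^2}^1\nabla g_s\,ds$ and $F=k*(P_n-p)$. By (11)–(13),
$$\|\xi-F(Y)/\tilde p(Y)\|_2=o\big(\sqrt{\omega/n}\big).$$
Plancherel's identity gives
$$\int|k|^2=(2\pi)^{-d}\int\frac{\big(e^{-\sigma^2|u|^2/2}-e^{-|u|^2/2}\big)^2}{|u|^2}\,du=\omega+O(1).$$
Moreover $\int|k|\lesssim1$, and $\int_{|y|>r}|k|^2=O_r(1)$ for each $r>0$. Since $\omega\to\infty$, the function $|k|^2/\omega$ is an approximate identity. The field $k$ is radial, so
$$n\operatorname{Cov}F(y)=\omega\Big(\frac{p(y)}{d}I+o(1)\Big)$$
uniformly on compact subsets of the interior of $\Omega$ and over $p\in\mathcal D(\Omega)$. The left side is $O(\omega)$ for every $y$.

The density of $Y$ tends to $p$ in $L^1$, by Lemma D.1(c,d). Hence
$$V=\frac\omega n\Big(\int_\Omega\frac{p}{p^2}\,p+o(1)\Big)=(1+o(1))\frac{\omega\,\mathrm{vol}(\Omega)}{N\,\mathbb P(X\in\mathcal C)}.$$
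Averaging over the cells proves (b).

Given $Y$, the vector $F(Y)$ is an average of independent centred terms. They are bounded by $2\|k\|_\infty\lesssim\sigma^{1-d}$, which is $o(\sqrt{n\omega})$ because $n\sigma^d\to\infty$. Lindeberg's theorem thus applies whenever $Y$ lies in a fixed compact subset of the interior. Such subsets carry arbitrarily high probability, and $\hat R-Y\to0$ in probability. This proves (c). □

*Proof of Theorem 1(a).* Put $\varepsilon=\|\nabla^2\psi\|_\infty$ and $e=2\|\xi-\nabla\psi(\hat R)\|$. If $\Theta$ and $\Theta'$ have the same law, so do $\psi(\Theta)$ and $\psi(\Theta')$. Taylor expansion of both about $\hat R$ gives
$$\langle\nabla\psi(\hat R),\Theta'-\Theta\rangle\le\frac\varepsilon2\big(\|\Theta-\hat R\|^2+\|\Theta'-\hat R\|^2\big).$$
Thus (4) holds with these $e$ and $\varepsilon$.

By (11) and Lemma D.2(b), $\|\varepsilon\|_4\lesssim\sigma^{-2\tau}\delta_{\sigma^2}\lesssim\sigma^a$. By Lemma D.3,
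$$\|\xi\|_4\le2\|D_{\sigma^2}\|_4\lesssim\sqrt V\,\big(1+\log(1/\sigma)\big).$$
With (13), we obtain
$$\|e\|_2\le2\|\xi-\nabla\psi(Y)\|_2+2\|\varepsilon\|_4\|D_{\sigma^2}\|_4=o(\sqrt V).$$
For the variable $U$ of Lemma 1, it follows that
$$\mathbb E[eU+\varepsilon U^2]\le\|e\|_2\sqrt{\mathcal S(q)+V}+2\mathcal S(q)\,\mathbb E\varepsilon+2\|\varepsilon\|_2\|\xi\|_4^2=o(\mathcal S(q)+V),$$
uniformly in $q$ and in the cell. Hence $\sup_x\eta\to0$. □

*Proof of Theorem 1(d).* The map $Y$ is the same for $N$ and $N'$. By (13), the square roots of the two systematic errors at $x$ differ by $o(V_N^{1/2})$, uniformly in $x$. Thus $\mathsf S_{N'}=\mathsf S_N+o(\mathsf S_N+\mathsf V_N)$. Apply (a) and (b) at both sizes. □

## E PROOFS FOR GENERAL VELOCITY FIELDS

### E.1 PROOF OF THEOREM 2

Fix two fits with fields $v,u$ and trajectories $\phi,\phi'$. Write $v_t-u_t=\nabla b_t+r_t$, where $b_t$ is the difference of their potentials. Then $\nabla b_t$ is $2\ell(t)$-Lipschitz.

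Let $\Theta,\Theta',U$ be as in (4) for the first fit. Transport $\Theta$ and $\Theta'$ backward from time 1 along $v$, obtaining $\Theta_t$ and $\Theta'_t$. These have the same law at each time. By Gronwall's inequality, each is within $e^LU$ of $\phi_t$ in $L^2$.

Since $b_t(\Theta_t)$ and $b_t(\Theta_t')$ have equal means, Taylor expansion about $\phi_t$ gives
$$\langle\nabla b_t(\phi_t),\Theta'_t-\Theta_t\rangle\le2\ell(t)e^{2L}U^2.$$
Put $Q(t)=\langle\phi_t-\phi'_t,\Theta'_t-\Theta_t\rangle$. For almost every $t$,
$$\begin{aligned}Q'(t)&=\big\langle\nabla b_t(\phi_t)+r_t(\phi_t)+u_t(\phi_t)-u_t(\phi'_t),\ \Theta'_t-\Theta_t\big\rangle+\big\langle\phi_t-\phi'_t,\ v_t(\Theta'_t)-v_t(\Theta_t)\big\rangle\\&\le2\ell(t)e^{2L}U^2+2e^LU\big(\|r_t(\phi_t)\|+2\ell(t)\|\phi_t-\phi'_t\|\big).\end{aligned}$$
Also $Q(s)\le2e^LU\|\phi_s-\phi'_s\|$.

Integrate in $t$ and average over the second fit. The average of $Q(1)$ is $\langle\xi,\Theta'-\Theta\rangle$. So (4) holds with $\varepsilon=2Le^{2L}$ and with an $e$ that, by Minkowski's inequality, satisfies
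$$\|e\|_2\le2e^L\Big(\Delta_s+\int_s^1(2\ell(t)\Delta_t+\Gamma_t)\,dt\Big).$$
Lemma 1 and the Cauchy–Schwarz inequality give $\eta\le2\varepsilon+2\|e\|_2/\sqrt V$. Finally, $\sqrt V=\Delta_1/\sqrt2$ and $4\sqrt2<6$. □

### E.2 PROOF OF THEOREM 3

*Step 1: the fields are Lipschitz gradients.* Put $r^2=t^2+(1-t)^2\in[1/2,1]$. For a target $f\gamma$, the marginal at time $t$ has density
$$f_t(y)=\mathbb E_Z\,f\Big(\frac{ty}{r^2}+\frac{1-t}{r}Z\Big)$$
relative to $\gamma_t:=\mathcal N(0,r^2I)$. Its field is
$$v_t(y)=\frac{2t-1}{r^2}\,y+\frac{1-t}{t}\nabla\log f_t(y).$$
We have $\Lambda^{-1}\le f_t\le\Lambda$ and $|\nabla f_t|\le\Lambda t/r^2$. Gaussian integration by parts gives $|\nabla^2f_t|\le\Lambda t^2/(r^3(1-t))$. Hence Assumption B.2 holds for every $s$, with $\ell=6\Lambda^4$ and $\Gamma_t=0$.

*Step 2: a bound on Hermite coefficients.* Take two fits $f\gamma$ and $f'\gamma$. Let $c_k$ be the coefficients of $f-f'$ in the orthonormal Hermite basis, with degree $|k|$. Note that $c_0=0$. We use the Gaussian version of an argument of Loeper (2006).

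Let $T$ be the Brenier map from $f\gamma$ to $f'\gamma$, and put $T_u=(1-u)\mathrm{id}+uT$. Consider the log density of $(T_u)_\#(f\gamma)$ relative to $\gamma$, evaluated at $T_u(y)$. Up to a term independent of $u$, it equals
$$\tfrac12|T_u(y)|^2-\log\det\nabla T_u(y).$$
This is convex in $u$, so every law on the geodesic is at most $\Lambda\gamma$. Integrating along the geodesic gives, for every polynomial $\varphi$,
$$\int\varphi\,(f-f')\,d\gamma\le\sqrt\Lambda\,\|\nabla\varphi\|_{L^2(\gamma)}\,W_2(f\gamma,f'\gamma).$$
Optimizing over $\varphi$ and averaging over the fits,
$$\sum_{k\ne0}\frac{\mathbb Ec_k^2}{|k|}\le\Lambda\,\mathbb EW_2^2(f\gamma,f'\gamma)\le\Lambda\Delta_1^2.\tag{14}$$

*Step 3: the fits separate late.* The operation $f\mapsto f_t(r\,\cdot)$ multiplies the $k$th Hermite coefficient by $(t/r)^{|k|}$. The marginals of both fits are at most $\Lambda\gamma_t$. If $v,v'$ are their fields and $\phi$ is the first trajectory, Step 1 gives
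$$\chi(t)^2:=\mathbb E\|(v_t-v_t')(\phi_t)\|^2\lesssim(1-t)^2\sum_{k\ne0}|k|\,(t/r)^{2|k|-2}\,\mathbb Ec_k^2.\tag{15}$$
Since $1-(t/r)^2=(1-t)^2/r^2$, we have $\sup_{j\ge1}j^2(t/r)^{2j-2}\lesssim(1-t)^{-4}$. With (14), this gives $\chi(t)\lesssim\Delta_1/(1-t)$.

Now fix $t<1$. By hypothesis, $\mathbb Ec_k^2=o(\Delta_1^2)$ for each $k$. Also $j^2(t/r)^{2j-2}\to0$ as $j\to\infty$, so (14) controls the tail of (15). Thus $\chi(t)=o(\Delta_1)$.

Gronwall's inequality gives $\Delta_t\le e^\ell\int_0^t\chi$. By dominated convergence, $\Delta_t/\Delta_1\to0$ for each $t<1$. This ratio is at most $C\log(1/(1-t))$, which is integrable. Theorem 2 therefore gives
$$\limsup\eta\le4\ell(1-s)e^{2\ell(1-s)}.$$
Let $s\uparrow1$. □

## F PROOF OF THEOREM 4

### F.1 LOWER BOUNDS

*Step 1: a family of simulators.* Fix nonzero smooth functions $\Psi$ and $\chi$, compactly supported in $(0,1)^d$ and $(0,1)^m$, with $\int\chi=0$. For integers $1/h$ and $1/b$, tile $[0,1]^{d+m}$ by $K=h^{-d}b^{-m}$ boxes with lower corners $(\theta_k,x_k)$. Define
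$$f_k(\theta,x)=(\partial_1\Psi)\Big(\frac{\theta-\theta_k}{h}\Big)\chi\Big(\frac{x-x_k}{b}\Big),\qquad p_u=1+A\sum_{k=1}^Ku_kf_k,\qquad u\in[0,1]^K.$$
Both marginals of $p_u$ are uniform, and $\iint f_k^2=c_0/K$ for a fixed $c_0>0$.

We claim that $p_u\in\mathcal P$ whenever
$$A\le c\min(h^\beta,\ b/h).\tag{16}$$
For small $c$, the bounds $1/2\le p_u\le3/2$ and the Hölder condition are immediate. The difference $p_u(\cdot\mid x)-p_u(\cdot\mid x')$ is the $\theta_1$-derivative of a function supported in the cube and bounded by $CAh|x-x'|/b$. Applying (5) to the linear interpolation gives the Lipschitz condition.

*Step 2: statistics controlled by accuracy and variability.* For any pipeline, define the bounded statistics
$$T_k=h\iint f_k(\theta,x)\,\hat p(d\theta\mid x)\,dx,\qquad m_k(u)=\mathbb E_uT_k,\qquad d_k(u)=\mathbb E_u|T_k-m_k(u)|.$$
With the true posterior in place of $\hat p$, the integral equals $\lambda u_k$, where $\lambda=c_0Ah/K$.

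For every choice of signs, $h\sum_k\pm f_k$ is $C$-Lipschitz in $\theta$. Comparing a fit first with the truth, and then with an independent fit at the same seed, gives
$$\sum_k|T_k-\lambda u_k|\le C\int W_1\big(\hat p(\cdot\mid x),p_u(\cdot\mid x)\big)\,dx,\qquad \sum_kd_k(u)\le C\sqrt{\mathsf V(u)}.\tag{17}$$

*Step 3: tracking a coefficient forces variability.* Let $M=2+\lceil2A\sqrt{c_0N/K}\rceil$. Suppose that $u$ and $u'$ differ by $1/M$ in coordinate $k$ only. The Kullback–Leibler divergence between the two training-set laws is at most $2c_0NA^2/(KM^2)\le1/2$. By Pinsker's inequality, their minimum has mass at least $1/2$. Integrating the triangle inequality against this minimum gives
$$|m_k(u)-m_k(u')|\le2\big(d_k(u)+d_k(u')\big).$$

Fix the other coordinates and $w\in[0,1]$. Let $u_k$ run through $(j+w)/M$ for $0\le j<M$, and write $\operatorname{avg}$ for the average over this grid. Summing the last inequality shows that the oscillation of $m_k$ on the grid is at most $4M\operatorname{avg}d_k$.

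Two independent uniform grid points have mean distance $(M^2-1)/(3M^2)\ge1/4$. The oscillation is therefore at least $\lambda/4-2\operatorname{avg}|m_k-\lambda u_k|$.

Integrate over $w$ and the other coordinates, sum over $k$, and use (17):
$$CM\int\sqrt{\mathsf V(u)}\,du\ge\frac{c_0Ah}{4}-2\int\sum_k|m_k(u)-\lambda u_k|\,du.$$
If the last integral is at most $c_0Ah/16$, then
$$\sup_u\mathsf V(u)\gtrsim\frac{A^2h^2}{M^2}\gtrsim\min\Big\{A^2h^2,\ \frac{h^{2-d}b^{-m}}{N}\Big\}.\tag{18}$$

*Proof of Theorem 4(a).* By (17), that integral is at most $C\epsilon$. Let $C_1$ be a large constant.

- If $d\ge3$, choose $h\asymp(C_1\epsilon)^{1/(1+\beta)}$, $b\asymp h^{1+\beta}$ and $A\asymp h^\beta$.
- If $d\le2$, choose $h=1$ and $b\asymp A\asymp C_1\epsilon$.

For small $\epsilon$, these choices can be made with (16) and $Ah\asymp C_1\epsilon$. Then (18) applies, and $h^{2-d}b^{-m}\asymp\epsilon^{-\kappa}$. □

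*Proof of Theorem 4(c).* Fix $h=1$ and any $b$. Take $A$ so small that (16) holds and the whole family lies in the given neighborhood. By consistency, (17) and bounded convergence, $\int\sum_k|m_k-\lambda u_k|\,du\to0$. Hence (18) gives $\liminf N\sup\mathsf V\ge cb^{-m}$, with $c$ independent of $A$ and $b$. Let $b\to0$. □

### F.2 ATTAINMENT

*Proof of Theorem 4(b).* Use cubic cells of side $b\asymp\epsilon$, and set $\sigma=\epsilon^{1/(1+\beta)}$. Since $N\ge\epsilon^{-2-\kappa}$, we have $n_{\mathcal C}\asymp N\epsilon^m\gtrsim\sigma^{-d-2\beta}$. For small $\epsilon_0$, Lemma D.3 thus applies with $\zeta=\beta$. It gives
$$\|\hat R-Y\|_2^2\lesssim\frac{\sigma^{-(d-2)_+}}{N\epsilon^m}=\frac{\epsilon^{-\kappa}}N\le\epsilon^2,$$
with an extra factor $\log^2(1/\epsilon)$ when $d=2$.

Let $\Pi:\mathbb R^d\to[0,1]^d$ be the map obtained by repeated reflection in the faces of the cube. It is 1-Lipschitz, so the sampler $\Pi\circ\hat R$ has endpoint variance at most $\|\hat R-Y\|_2^2$.

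On the cube, $\Pi_\#\mu_s$ has density $g_s*(p_{\mathcal C}\circ\Pi)$. This density solves the heat equation with zero boundary flux, is at least $\Lambda^{-1}$, and has gradient $O(s^{(\beta-1)/2})$. By (5),
$$W_2(\Pi_\#\mu_{\sigma^2},p_{\mathcal C})\lesssim\int_0^{\sigma^2}s^{(\beta-1)/2}\,ds\lesssim\epsilon.$$
Convexity of $W_2^2$ gives $W_2(p_{\mathcal C},p(\cdot\mid x))\lesssim b$ for $x\in\mathcal C$. The triangle inequality now yields the stated bound on $\mathsf E$. □
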